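# Approximating Minimum Quadratic Assignment for Connected Patterns of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; hardness of approximation; quadratic assignment problem; spanning tree; balanced partitioning

## 1 Introduction

In the graphic MINIMUM QUADRATIC ASSIGNMENT PROBLEM we are given an unweighted graph $G$ on $n$ vertices, called the *pattern*, and an $n\times n$ nonnegative symmetric matrix $B=(b_{ij})$ of distances between $n$ points. The goal is a bijection $\pi$ from the vertices to the points that minimizes
$$\mathrm{cost}(\pi)=\sum_{uv\in E(G)} b_{\pi(u),\pi(v)} .$$
Thus we seek a lightest copy of $G$ that spans the points. We assume throughout that $B$ satisfies the triangle inequality (TI).

For maximization, Arkin, Hassin and Sviridenko [2] showed that TI yields a constant performance guarantee for every pattern. For minimization the answer depends on the pattern. A basic case is that of a spanning tree of maximum degree $\Delta$. If $\Delta=2$, this is the path version of the traveling salesman problem, which has a constant guarantee. For $\Delta\ge3$, Hassin, Levin and Sviridenko [9] gave an $O(\Delta\log n)$-approximation. To our knowledge, it was not known whether the logarithm is needed.

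In this paper we prove that it is. For every fixed $\Delta\ge3$, the best ratio attainable in polynomial time for spanning trees of maximum degree $\Delta$ is
$$\Theta\!\left(\frac{\Delta\log n}{\log\Delta}\right)$$
unless P=NP. The hidden constants are absolute, and the lower bound holds even for points in the plane. For points on a line, in contrast, we give a quasi-polynomial approximation scheme for these patterns.

This leads to a classification. Consider the connected patterns of degree at most a fixed $\Delta\ge 3$ in a proper minor-closed class. Unless P=NP, the best ratio is $O(1)$, $\Theta(\log n)$ or $n^{1/2-o(1)}$, and we determine which of the three holds for each class. In all three cases one can do essentially no better than to lay the pattern out along a traveling salesman path.

We also treat the special case of cutting a tree of maximum degree 3 into $p$ equal parts, where $p$ is part of the input. It has no constant factor approximation unless P=NP, and no $o(\log n/\log\log n)$-approximation under the Exponential Time Hypothesis.

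## 2 Special cases and related problems

We allow several points to have the same position, and call such a group of points a *site*.

In MAXIMUM QUADRATIC ASSIGNMENT with TI, the bound $\frac14$ of [2] was improved to $\frac{e-1}{2e}$ in [12]. The minimization problem with a general weighted pattern has no constant factor approximation unless P=NP [17], even on a line [14].

Patterns made of disjoint paths, cycles or cliques of unequal sizes are listed as open minimization cases in [2]. A standard observation shows that no finite ratio is possible for them unless P=NP. Take components with $z_1,z_2,\dots$ vertices and $p$ sites with $Z$ points each. The optimum is zero exactly when the $z_i$ can be split into $p$ sets of sum $Z$, and deciding this is strongly NP-hard [8]. For this reason we consider connected patterns.

In METRIC TSP the pattern is a cycle, and there is an approximation scheme in the plane [3]. In MINIMUM LINEAR ARRANGEMENT the points are equally spaced on a line, and trees can be arranged optimally in polynomial time [18].

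The closest work to ours is [9]. Besides the $O(\Delta\log n)$ bound, it gives constant factors for spiders and some other special patterns. It also shows that spanning trees of unrestricted degree are NP-hard to approximate within $n^{1-\varepsilon}$.

In MINIMUM $p$-SECTION, also called balanced partitioning, there are $p$ sites of equal size at mutual distance 1. The cost is then the number of edges between different parts. For trees of bounded degree an $O(\log n)$-approximation follows from [11]. Feldmann and Foschini [7] proved that this case is APX-hard, using a gap version of a number partitioning problem. Section 5 starts from the same kind of problem. Feldmann [6] proved a lower bound of $n^{1/2-\varepsilon}$ for grid graphs, and our argument for planar patterns in Section 6 adapts his idea to degree 3.

Our lower bounds for trees also use a familiar fact: in a complete tree, the size of a vertex set with small boundary has a short signed digit expansion. This is why complete ternary trees have logarithmic bisection width. The new step is to use the digit positions as an alphabet in which an NP-hard instance is written, so that a constant fraction of all digits must go wrong in a negative instance.

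## 3 Algorithm

For a vertex set $X$, let $\partial X$ be the set of edges of $G$ with exactly one end in $X$. The *width* of an ordering $v_1,\dots,v_n$ of the vertices is $\max_i|\partial\{v_1,\dots,v_i\}|$. We write $opt$ for the optimal cost and $apx$ for the cost of the solution produced by Layout (Figure 1).

```
Layout
  input
    1. A connected graph G and an ordering v_1,...,v_n of its vertices.
    2. An n x n matrix B satisfying the triangle inequality.
  returns
    A bijection π from the vertices to the points.
  begin
    Compute a minimum spanning tree of the points with respect to B.
    Let x_1,...,x_n be a depth-first order of this tree.
    for i = 1,...,n
      π(v_i) := x_i.
    end for
    return π.
  end Layout
```
*Figure 1: Algorithm Layout*

The next theorem combines the approach of [9] with a known bound on the width of trees (see [5]). We include its short proof because it is the bound that we shall match.

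**Theorem 1** *If $G$ is connected and the ordering has width $w$, then $apx\le 2w\cdot opt$. For a tree of maximum degree at most $\Delta$, where $\Delta\ge2$, an ordering of width at most $\Delta+(\Delta-1)\log_\Delta n$ can be found in polynomial time.*

**Proof:** Every solution connects all the points, so $opt$ is at least the weight of a minimum spanning tree. By TI, $\sum_i b_{x_i,x_{i+1}}\le 2\,opt$. Again by TI, an edge $v_sv_t$ with $s<t$ costs at most $\sum_{s\le i<t}b_{x_i,x_{i+1}}$. Each index $i$ is used by at most $w$ edges, which proves the first claim.

Given a rooted tree, list the root and then the subtrees of its children from smallest to largest, each ordered recursively. The $i$-th largest subtree has at most $n/i$ vertices, and $i\le\Delta$. The gap just before it is crossed by $i$ edges. A gap inside it is crossed by edges of the subtree and by $i-1$ other edges. Concavity of the logarithm gives $i-1\le(\Delta-1)\log_\Delta i$, and the second claim follows by induction. ∎

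On a line one can do much better.

**Theorem 2** *Fix $\varepsilon>0$. Suppose that the points lie on a line, $G$ is connected, and an ordering of width $w$ is given. Then a solution of cost at most $(1+\varepsilon)opt$ can be found in time $n^{O(w)}$. For trees of bounded degree the time is $n^{O(\log n)}$.*

**Proof:** Let $d_i$ be the distance between the $i$-th and $(i+1)$-st points from the left. A solution is a sequence $X_0\subset X_1\subset\dots\subset X_n$ of vertex sets with $|X_i|=i$, and its cost is $\sum_i d_i|\partial X_i|$.

Take an optimal solution and let $t=\lceil2/\varepsilon\rceil$. For some $W\in\{w,3w,\dots,3^{t-1}w\}$, the indices with $W<|\partial X_i|\le3W$ contribute at most $\varepsilon\cdot opt/2$. Keep the sets with $|\partial X_i|\le W$, which include $X_0$ and $X_n$. Between consecutive kept sets $X\subset X'$, insert the vertices of $X'\setminus X$ according to the given ordering.

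Every new set has the form $X\cup(X'\cap P)$, where $P$ is a prefix of that ordering. Its boundary therefore has at most $2W+w\le3W$ edges. The terms with $W<|\partial X_i|\le3W$ are at most tripled, and no other term grows. Hence some solution of cost at most $(1+\varepsilon)opt$ uses only sets with at most $3^tw$ boundary edges.

Since $G$ is connected, a set is determined by its boundary up to complementation. So there are $n^{O(w)}$ such sets, and a shortest path computation finds the best sequence of them. ∎

## 4 Hardness for trees

We first describe the trees that we use. Fix an even integer $r\ge2$. The complete $r$-ary tree with $h\ge1$ levels has $(r^h-1)/(r-1)$ vertices. A *token of height $h$* consists of a vertex, its *head*, joined to the roots of $r/2$ such trees. Its number of vertices $\tau(h)$ satisfies
$$(r-1)\tau(h)=\tfrac12r^{h+1}+\tfrac r2-1,\qquad \tau(h)\le r^h. \tag{1}$$

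A *chain* is obtained from a sequence of tokens by joining consecutive heads. These joining edges are *spine* edges, and the edges within tokens are *inner* edges. A chain is a tree of maximum degree at most $r+1$. For an inner edge $e$, let $h(e)$ be the number of levels of the complete tree below $e$.

**Lemma 1** *For every vertex set $X$ in a chain there are signs such that*
$$|X|=\sum_{\text{tokens }T\text{ with head in }X}|T|\;+\sum_{\text{inner }e\in\partial X}\pm\frac{r^{h(e)}-1}{r-1}.$$

**Proof:** Let $v$ be a vertex of a token with head $v_0$. Then $1_X(v)-1_X(v_0)$ is the sum of $1_X(\text{lower end})-1_X(\text{upper end})$ over the edges on the path from $v_0$ to $v$. Sum this identity over all $v$. ∎

Fix an integer $g\ge1$, and say that a token of height $g\alpha$ has *type* $\alpha$, for $\alpha=1,2,\dots$. The next lemma shows that the size of a site can act as a request for tokens of specified types. Up to a small error, each missing type costs $\Omega(r)$ boundary edges.

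**Lemma 2** *Consider a chain of typed tokens, a finite set $S$ of types, and a vertex set $X$ with $|X|=\sum_{\alpha\in S}\tau(g\alpha)$. Suppose that $X$ contains $\nu$ heads, and that $\mu$ of the types in $S$ have no head in $X$. Then*
$$\mu\le\frac{8|\partial X|}{r}+\frac{2(|S|+\nu)}{2^g-1}.$$

**Proof:** Let $y_\beta$ be the number of heads of type $\beta$ in $X$, minus 1 if $\beta\in S$. Put $y=\sum_\beta|y_\beta|$, so that $y\le|S|+\nu$. By Lemma 1 and (1),
$$\sum_\beta \tfrac12y_\beta r^{g\beta+1}+\Big(\frac r2-1\Big)\sum_\beta y_\beta+\sum_{\text{inner }e\in\partial X}\pm\big(r^{h(e)}-1\big)=0 .$$

Let $\alpha$ be one of the $\mu$ missing types, and divide the equation by $r^{g\alpha+1}$. In the first sum, the term $\beta=\alpha$ becomes $-\frac12$. The terms $\beta>\alpha$ become integers, because $r$ is even. Write $\|x\|$ for the distance from $x$ to the nearest integer. This function is subadditive, so
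$$\frac12\le\frac12\sum_{\beta<\alpha}|y_\beta|r^{-g(\alpha-\beta)}+\frac12yr^{-g\alpha}+\sum_{\text{inner }e\in\partial X}\Big(\|r^{h(e)-g\alpha-1}\|+\|r^{-g\alpha-1}\|\Big). \tag{2}$$

For every integer $h$,
$$\sum_{\alpha\ge1}\|r^{h-g\alpha-1}\|\le\sum_{i\ge1}r^{-i}\le\frac2r,$$
since the exponents are distinct integers and the nonnegative ones contribute nothing. Summing (2) over the missing types therefore gives
$$\frac\mu2\le\frac{y}{r^g-1}+\frac{4|\partial X|}r,$$
and the lemma follows. ∎

**Theorem 3** *There is an absolute constant $\gamma>0$ with the following property. For every fixed $\Delta\ge3$, it is NP-hard to approximate the problem within $\gamma\Delta\log_\Delta n$ when $G$ is a tree of maximum degree at most $\Delta$. This holds even when $B$ consists of the Euclidean, or the rectilinear, distances between $n$ points in the plane.*

**Proof:** Petrank [13] proved that for some constant $0<\delta\le1$ it is NP-hard to distinguish between the following two cases for a graph with $m$ edges:

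- the graph is 3-colorable;
- every 3-coloring leaves at least $\delta m$ edges monochromatic.

Delete isolated vertices, and extend each edge to a triple by adding a new vertex of its own. We obtain $m$ triples on a set $Y$ of at most $3m$ *elements*. In the positive case, some 3-coloring of $Y$ gives every triple all three colors. In the negative case, under every 3-coloring at least $\delta m$ triples miss a color.

*Parameters.* Let $r$ be the largest even integer below $\Delta$, so that $r\ge\Delta/2$. Let $g$ be the least integer with $2^g-1\ge480/\delta$, and let $k=\lceil24\ln m\rceil$. Since $\Delta$ is fixed, we may assume that
$$rk\le\delta m/12. \tag{3}$$

We use $m^2$ copies of the system of triples. A *label* is a pair $(e,j)$, where $e$ is a triple and $j\in\{1,\dots,m^2\}$ is a copy. We identify the labels with the numbers $1,\dots,m^3$.

A Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)\le m^{-3}$ of $\{0,1\}^k$. Hence the greedy method finds, in polynomial time, $m^3$ words at pairwise distance at least $k/4$. Give each label $\lambda$ its own word $x$, and put $S_\lambda=\{2i-x_i:1\le i\le k\}$. Then
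$$S_\lambda\subseteq\{1,\dots,2k\},\qquad |S_\lambda|=k,\qquad |S_\lambda\setminus S_{\lambda'}|\ge k/4\quad(\lambda\ne\lambda'). \tag{4}$$

*The pattern.* The tree $G$ is a chain, built by concatenation as follows.

- A *unit* with label $\lambda$ consists of $k$ tokens, one of each type in $S_\lambda$. It has $s_\lambda=\sum_{\alpha\in S_\lambda}\tau(g\alpha)$ vertices.
- A *block* with label $\lambda$ consists of $m^4$ units with label $\lambda$.
- For an element $v$ and a copy $j$, the *item* $(v,j)$ consists of one block with label $(e,j)$ for each triple $e$ containing $v$.
- The chain lists the items $(v,1),\dots,(v,m^2)$ of the first element $v$, then those of the second element, and so on.

Each label has exactly three blocks. Thus there are $U=3m^7$ units and $kU$ heads.

*The points.* For each color $c\in\{1,2,3\}$, label $\lambda$, and $i\in\{1,\dots,m^4\}$, place a site of $s_\lambda$ points at
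$$(\,i,\;m\lambda+2m^6c\,).$$
The sites with given $c$ and $\lambda$ form *row* $(c,\lambda)$, and the sites with given $c$ form *zone* $c$. There are $U$ sites, and the number of points equals the number of vertices. In either norm the following hold.

- Different sites are at distance at least 1, different rows at least $m$, and different zones at least $m^6$.
- Each zone has diameter at most $2m^4$, and the whole set has diameter at most $6m^6$.

By (1), for large $m$,
$$n\le kU r^{2gk}\le 2^k r^{2gk}\le\Delta^{3gk}. \tag{5}$$
The reduction is therefore polynomial for fixed $\Delta$.

*The positive case.* Take a coloring $c(\cdot)$ that gives every triple all three colors. Send the block with label $\lambda$ of item $(v,j)$ to row $(c(v),\lambda)$, placing its $i$-th unit at the $i$-th site. Every row receives exactly one block, so this defines a bijection.

Edges within units cost nothing. Edges between consecutive units of a block cost at most $U$ in total. There are at most $3m^3$ edges between consecutive blocks of the same element, and each stays in one zone. At most $3m$ edges remain. Hence
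$$opt\le U+3m^3\cdot2m^4+3m\cdot6m^6=9U. \tag{6}$$

*The negative case.* We claim that every solution $\pi$ satisfies
$$\mathrm{cost}(\pi)\ge\delta rkU/1920. \tag{7}$$
We may assume that $\mathrm{cost}(\pi)\le rkU$.

Call row $(c,\lambda)$ *starved* if it receives no vertex of any unit with label $\lambda$. We first show that many rows are starved. By (3), at most $rkU/m^6=3rkm\le m^2/4$ edges join different zones. The items are disjoint subtrees. So for at least $m^2/2$ copies $j$, each item $(v,j)$ lies within a single zone.

For such a copy $j$, color each element $v$ by the zone of $(v,j)$. At least $\delta m$ triples $e$ miss some color $c$, and then row $(c,(e,j))$ is starved. Thus at least $\delta m^3/2$ rows are starved, and they contain at least $\delta U/6$ sites.

A *request* is a pair consisting of a site and a type in $S_\lambda$, where $\lambda$ is the label of the site's row. The request is *met* if the site receives a head of that type. For each met request choose one such head and call it *useful*. Let $\mu$ be the number of unmet requests. There are $kU$ requests and $kU$ heads, so exactly $\mu$ heads are not useful.

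Let $F$ be the number of units that lie entirely within one starved row. The label of such a unit differs from the label of that row. By (4), at least $k/4$ of its heads are not useful. Therefore $kF\le4\mu$.

A unit that meets more than one row contains an edge of length at least $m$. By (3), there are at most $rkU/m\le\delta U/12$ such units.

It follows that the starved rows receive at most $4\mu+\delta kU/12$ heads. They have at least $\delta kU/6$ requests, of which at most $\mu$ are unmet. So $\delta kU/6-\mu\le4\mu+\delta kU/12$, that is,
$$\mu\ge\delta kU/60. \tag{8}$$

Now apply Lemma 2 to the set of vertices at each site, and sum over the sites. An edge between different sites is counted twice and has length at least 1. The quantities $|S|+\nu$ add up to $2kU$. By the choice of $g$,
$$\mu\le\frac{16\,\mathrm{cost}(\pi)}r+\frac{4kU}{2^g-1}\le\frac{16\,\mathrm{cost}(\pi)}r+\frac{\delta kU}{120}.$$
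Together with (8), this proves (7).

The ratio of the bounds in (7) and (6) is $\delta rk/17280$. We have $r\ge\Delta/2$, and (5) gives $k\ge(\log_\Delta n)/(3g)$. Since $\delta$ and $g$ are absolute constants, the theorem follows. ∎

Coinciding points are not essential. Moving each point by at most $1/n$ can make all points distinct, and changes the cost of any solution by at most 2. By Theorem 2, the plane cannot be replaced by a line unless every problem in NP can be solved in quasi-polynomial time.

## 5 Equal parts

The preceding proof uses distances of three very different magnitudes. With distances 0 and 1 only, and sites of equal size, we obtain a slightly weaker bound. The Exponential Time Hypothesis (ETH) [10] implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

We need a gap version of number partitioning. It follows from known reductions; compare [7].

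**Lemma 3** *There is a constant $0<\eta\le1$ such that the following is NP-hard. Given positive integers $z_1,\dots,z_{4p}$ with sum $pZ$, where $Z$ is bounded by a fixed polynomial in $p$, distinguish between these cases:*

- *the numbers can be partitioned into $p$ sets of sum $Z$;*
- *there are at most $(1-\eta)p$ disjoint sets of sum $Z$.*

**Proof:** Consider three-dimensional matching with ground sets of size $q$ and with $p$ triples, where every element lies in at least one and at most $d$ triples. Petrank [13] proved that, for some constants $d$ and $\eta_0>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which all matchings have at most $(1-\eta_0)q$ triples.

Apply the reduction to 4-PARTITION in [8, Theorem 4.3]. It creates one number for each triple and one for each occurrence of an element, all polynomially bounded. One number of each element is called actual, and its other numbers are dummies. A set has sum $Z$ exactly when it consists of the number of a triple and one number of each of its three elements, either all actual or all dummies. A perfect matching yields a partition.

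Conversely, suppose there are more than $(1-\eta)p$ disjoint sets of sum $Z$. They omit fewer than $\eta p\le\eta dq$ of the $p$ numbers belonging to the first ground set. So more than $(1-\eta d)q$ of the sets use actual numbers, and their triples form a matching. Take $\eta=\eta_0/d$. ∎

**Theorem 4** *Consider* MINIMUM $p$-SECTION *on trees of maximum degree 3, with $p$ part of the input. It is NP-hard to approximate within any constant factor. Under ETH, there is a constant $\gamma'>0$ such that no polynomial time algorithm has ratio $\gamma'\log n/\log\log n$.*

**Proof:** Take an instance from Lemma 3 and an integer $M\ge1$. We write the instance at $M$ different scales. Let $\rho$ be the least power of 2 with $\rho\ge4pZM$. We use tokens with $r=2$, so that a token of height $h$ has $2^h$ vertices.

For $1\le i\le4p$ and $1\le j\le M$, *segment* $(i,j)$ consists of $z_i$ consecutive tokens with $\rho^{2j}$ vertices each. The chain $G$ lists the segments in lexicographic order. Each of the $p$ parts must have $Z\sum_j\rho^{2j}$ vertices.

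In the positive case, cut the $4p-1$ spine edges at which $i$ changes, and group the pieces according to the partition of the numbers. Thus $opt<4p$.

In the negative case we show that $opt\ge\eta pM/2$. It suffices to consider solutions that cut at most $pM$ edges. Say that an edge has *scale* $j$ if it is a spine edge within a segment $(i,j)$, or an inner edge $e$ with $\rho^{2j-1}\le2^{h(e)}<\rho^{2j+1}$. Every edge has at most one scale.

Fix $j$, and let $X$ be a part with no boundary edge of scale $j$. Let $n_l$ count the heads in $X$ of tokens with $\rho^{2l}$ vertices, so that $0\le n_l\le pZ$. By Lemma 1,
$$\sum_{l=1}^M(n_l-Z)\rho^{2l}+\sum_{\text{inner }e\in\partial X}\pm\big(2^{h(e)}-1\big)=0.$$
Modulo $\rho^{2j+1}$, the terms with $l>j$ vanish, and so do the powers $2^{h(e)}\ge\rho^{2j+1}$. All other powers $2^{h(e)}$ in the sum are below $\rho^{2j-1}$. Hence
$$(n_j-Z)\rho^{2j}+R\equiv0\pmod{\rho^{2j+1}},\qquad |R|\le2pZ\rho^{2j-2}+pM\rho^{2j-1}<\rho^{2j}.$$
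Reducing modulo $\rho^{2j}$ gives $R=0$. Then $\rho$ divides $n_j-Z$, and since $|n_j-Z|<\rho$, we get $n_j=Z$.

The heads of a segment $(i,j)$ are either all inside $X$ or all outside it. So $X$ selects a set of numbers $z_i$ with sum $Z$, and different parts select disjoint sets. By Lemma 3, at least $\eta p$ parts must have a boundary edge of scale $j$. Thus at least $\eta p/2$ edges of each scale are cut, and $opt\ge\eta pM/2$.

The gap exceeds $\eta M/8$, and $M\le\log_2 n=O(M\log(pM))$. Taking $M$ to be a large constant proves the first claim.

For the second claim, start from a 3-SAT formula with $N$ variables, so that $p=N^{O(1)}$, and take $M=\lceil\sqrt N\rceil$. Then $\log n=O(M\log M)$. Consequently $n=2^{o(N)}$ and $M=\Omega(\log n/\log\log n)$. For small enough $\gamma'$, an algorithm with the stated ratio would decide the formula in time $2^{o(N)}$. ∎

A factor of $\log\log n$ remains between this bound and the upper bound of Theorem 1.

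## 6 Minor-closed classes

We can now give the classification announced in the introduction.

**Theorem 5** *Fix $\Delta\ge3$ and a minor-closed class $\mathcal G$ other than the class of all graphs. Consider the problem with TI in which the pattern is a connected member of $\mathcal G$ of maximum degree at most $\Delta$.*

1. *If $\mathcal G$ excludes some forest, there is a polynomial time $O(1)$-approximation.*
2. *If $\mathcal G$ contains all forests but excludes some planar graph, there is a polynomial time $O(\log n)$-approximation, and approximation within $c\log n$ is NP-hard for some $c>0$.*
3. *If $\mathcal G$ contains all planar graphs, there is a polynomial time $O(\sqrt n)$-approximation, and approximation within $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*

**Proof:** For the upper bounds, by Theorem 1 it suffices to find orderings of the corresponding widths.

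In case 1 the pathwidth is bounded [15], and a path decomposition of bounded width can be found in polynomial time [4]. Order the vertices by the first bag that contains them. An edge that crosses the gap after a vertex $v$ has its earlier end in the first bag containing $v$. So the width is at most $\Delta$ times the largest bag size.

In the other two cases, every subgraph on $s$ vertices has a separator of size at most $\sigma(s)$, whose removal leaves two nonadjacent sets of at most $2s/3$ vertices each. In case 2 the treewidth is bounded [16], so $\sigma(s)=O(1)$ and a separator is found by enumeration. In case 3 a separator with $\sigma(s)=O(\sqrt s)$ is found in polynomial time by [1]. List the separator and then the two sets, each ordered recursively. The width satisfies $w(n)\le\Delta\sigma(n)+w(2n/3)$, which gives $O(\log n)$ and $O(\sqrt n)$, respectively.

The lower bound in case 2 is Theorem 3.

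For the lower bound in case 3, take an instance from Lemma 3. Put $Q=4pZ$ and $\ell=Q^{\lceil2/\varepsilon\rceil}$. For each $i$, take a grid with $\ell$ rows and $z_i\ell$ columns. Replace every node by a 4-cycle, attaching its grid edges to distinct corners in their cyclic order. This gives a planar graph $G_i$ of maximum degree 3 with $4z_i\ell^2$ vertices.

Join each $G_i$ to $G_{i+1}$ by one edge, using distinct vertices of degree 2. The resulting pattern is connected and planar, has maximum degree 3, and has $n=Q\ell^2$ vertices. Place $p$ sites of $4Z\ell^2$ points each at positions $1,\dots,p$ on a line.

In the positive case only the joining edges need to be cut, so $opt\le4p^2\le Q^2$.

Conversely, suppose that some solution costs less than $\ell$. Let $f_i$ be the number of edges of $G_i$ that join different sites, so that $\sum_if_i<\ell$. At most $f_i$ rows and $f_i$ columns of $G_i$ contain such an edge, where a row or column includes its 4-cycles. The remaining rows and columns form a connected graph that lies at a single site, and they cover all but at most $4f_i^2$ vertices of $G_i$. Assign $z_i$ to that site.

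Since $\sum_i4f_i^2<4\ell^2$, the numbers assigned to any site have sum less than $Z+1$. Their total is $pZ$, so every sum equals $Z$, and the instance is positive.

Hence $opt\ge\ell$ in the negative case, and the gap is at least $\ell/Q^2>n^{1/2-\varepsilon}$. ∎

## References

[1] N. Alon, P. Seymour and R. Thomas, "A separator theorem for graphs with an excluded minor and its applications", *Proceedings of STOC '90* (1990), 293–299.

[2] E.M. Arkin, R. Hassin and M. Sviridenko, "Approximating the maximum quadratic assignment problem", *Information Processing Letters* 77 (2001), 13–16.

[3] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems", *Journal of the ACM* 45 (1998), 753–782.

[4] H.L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth", *SIAM Journal on Computing* 25 (1996), 1305–1317.

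[5] M.-J. Chung, F. Makedon, I.H. Sudborough and J. Turner, "Polynomial time algorithms for the min cut problem on degree restricted trees", *SIAM Journal on Computing* 14 (1985), 158–177.

[6] A.E. Feldmann, "Fast balanced partitioning is hard even on grids and trees", *Theoretical Computer Science* 485 (2013), 61–68.

[7] A.E. Feldmann and L. Foschini, "Balanced partitions of trees and applications", *Algorithmica* 71 (2015), 354–376.

[8] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979.

[9] R. Hassin, A. Levin and M. Sviridenko, "Approximating the minimum quadratic assignment problems", *ACM Transactions on Algorithms* 6(1) (2009).

[10] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT", *Journal of Computer and System Sciences* 62 (2001), 367–375.

[11] R.M. MacGregor, *On Partitioning a Graph: A Theoretical and Empirical Study*, Ph.D. thesis, University of California, Berkeley, 1978.

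[12] V. Nagarajan and M. Sviridenko, "On the maximum quadratic assignment problem", *Mathematics of Operations Research* 34 (2009), 859–868.

[13] E. Petrank, "The hardness of approximation: gap location", *Computational Complexity* 4 (1994), 133–157.

[14] M. Queyranne, "Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems", *Operations Research Letters* 4 (1986), 231–234.

[15] N. Robertson and P.D. Seymour, "Graph minors. I. Excluding a forest", *Journal of Combinatorial Theory, Series B* 35 (1983), 39–61.

[16] N. Robertson and P.D. Seymour, "Graph minors. V. Excluding a planar graph", *Journal of Combinatorial Theory, Series B* 41 (1986), 92–114.

[17] S. Sahni and T. Gonzalez, "P-complete approximation problems", *Journal of the ACM* 23 (1976), 555–565.

[18] Y. Shiloach, "A minimum linear arrangement algorithm for undirected trees", *SIAM Journal on Computing* 8 (1979), 15–32.
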